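# Row-wise backward errors of elimination methods for equality constrained least squares: an unperturbed right-hand side and the sharp growth rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox and Higham gave a row-wise backward error bound for two column pivoted elimination methods for the problem $\min_{Bx=d}\|b-Ax\|_2$, where $A$ is $m\times n$ and $B$ is $p\times n$. Their bounds for the perturbations of $b$ and $d$ contain a factor that can be arbitrarily large, and their a priori bound for element growth is proportional to $(1+\sqrt2)^n$. We improve both parts without changing the methods. We work in the standard model of floating point arithmetic with unit roundoff $u$, and assume that pivot norms are recomputed at each step, that no pivot vanishes, and that $n(m+p)u$ is below an absolute constant. We show that the same bounds for the perturbations of $A$ and $B$ hold, up to an absolute constant, with no perturbation of $b$ or $d$. With row sorting or row pivoting, the growth factor is at most $3\sqrt{m+p-n+1}\,2^{n-1}$, which in exact arithmetic is within a factor 3 of the worst case whenever $p<n$. The row-wise backward error is then $O((m+p)^{3/2}2^nu)$ for every right-hand side and every row scaling. An example in binary arithmetic shows that the base 2 cannot be reduced.

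**Key words.** constrained least squares problem, Householder QR factorization, elimination method, componentwise backward error, growth factor, row sorting, pivoting

**AMS subject classifications.** 65F20, 65G50

## 1. Introduction

Our subject is the equality constrained least squares (LSE) problem

$$\min_{Bx=d}\|b-Ax\|_2,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{p\times n},\quad q:=m+p\ge n\ge p. \tag{1.1}$$

The unconstrained problem is the case $p=0$. We write

$$C=\begin{bmatrix}B\\A\end{bmatrix},\qquad f=\begin{bmatrix}d\\b\end{bmatrix},\qquad \omega_i=\max_j|c_{ij}|,$$

and say that $x$ *solves* $(C,f)$ if it is a minimizer in (1.1). This terminology does not presuppose uniqueness.

Two elimination methods reduce $C$ to triangular form using column pivoting: the EG method of Björck and Golub [2] and Algorithm EH of Cox and Higham [4]. For $p=0$ both are Householder QR factorization with column pivoting. The main theorem of [4] says that the computed solution solves $(C+\Delta C,f+\Delta f)$, where

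$$|\Delta c_{ij}|\le j^2\widetilde\gamma_q\,\alpha_i\omega_i,\qquad |\Delta f_i|\le n^2\widetilde\gamma_q\,\beta_i\max(\phi\,\omega_i,|f_i|). \tag{1.2}$$

Here $\widetilde\gamma_q$ is of order $qu$, and $\alpha_i$ and $\beta_i$ measure element growth in row $i$. With row sorting or row pivoting the known estimate of the growth is

$$\alpha_i\le\sqrt q\,(1+\sqrt2)^{n-1}. \tag{1.3}$$

The scalar $\phi$ compares the unreduced part of the right-hand side with the pivot columns, and no row ordering controls it. For instance, $p=0$, $A=\operatorname{diag}(1,\zeta)$ and $b=[1,\ 1]^T$ give $\phi=1/\zeta$ for small $\zeta>0$. Thus (1.2) and (1.3) give no bound on the row-wise backward error in terms of the dimensions and $u$ alone. The experiments in [4] found small backward errors even for large $\phi$, which (1.2) does not explain.

Under the assumptions listed in section 2, we prove the following for both methods.

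1. The bound for $\Delta C$ in (1.2) holds with $\Delta f=0$ (Theorem 4.2). Hence neither $\phi$ nor the $\beta_i$ are needed.
2. With row sorting or row pivoting, $\alpha_i\le3\sqrt{q-n+1}\,2^{n-1}$. For $p<n$ this is within a factor 3 of the supremum in exact arithmetic (Theorem 5.1).
3. With row sorting or row pivoting, we may take $|\Delta c_{ij}|\le2^j\sqrt q\,\widetilde\gamma_q\,\omega_i$ and $\Delta f=0$ (Theorem 5.2). In binary arithmetic with $n\ge5$ and $n2^nu\le1$, there is a problem with $q=n$ whose row-wise backward error is at least $2^{n-6}u$ (Theorem 6.1).

Row-wise analysis of Householder QR factorization, and the bound (1.3) for row pivoting, are due to Powell and Reid [9]. Cox and Higham [3] reworked the analysis and extended it to row sorting. We borrow their device of bounding each local error both by rows and by columns. Related analyses for constrained problems are given by Barlow and Handy [1], Gulliksson [6], and Reid [10]. To our knowledge, (1.2) and (1.3) are the best row-wise results available for these methods, including the case $p=0$.

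The first of our results rests on a perturbation theorem that is independent of any algorithm. It transfers a perturbation of $b$ to the matrix while respecting entrywise bounds. Normwise results that convert one kind of least squares backward perturbation into another are known; see Gu [5] and the lemma of Kiełbasiński and Schwetlick in [7, Chap. 20]. Those results do not control individual rows or entries.

## 2. A single stage of the methods

Absolute values and inequalities between matrices are understood entrywise. The letter $c$ denotes an absolute constant whose value may change between occurrences, and $\widetilde\gamma_q=cqu/(1-cqu)$. Sections 2, 4 and 5 use the following assumptions.

- **(A1)** The standard model of floating point arithmetic [7, section 2.2] holds, square roots included, with no underflow or overflow.
- **(A2)** The norms used for column pivoting are computed from the current entries, and no pivot is zero.
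- **(A3)** $nqu$ does not exceed a sufficiently small absolute constant.

We label rows and columns by their final positions, so interchanges need not be displayed. Let $X_k$, with rows $k\colon q$ and columns $k\colon n$, be the computed active matrix at the start of step $k$. Let $g_k$ be the corresponding right-hand side. Thus $X_1=C$ and $g_1=f$. In the problem $(X_k,g_k)$ the constraints are the rows of index at most $p$. Put

$$J_k=\begin{cases}k\colon p,&k\le p,\\ k\colon q,&k>p,\end{cases}\qquad \sigma_k=\|X_k(J_k,k)\|_2 .$$

*Row sorting* orders the rows of $B$, and separately those of $A$, by decreasing $\omega_i$. *Row pivoting* makes $|X_k(k,k)|=\max_{i\in J_k}|X_k(i,k)|$ at each step.

Fix $k$ and omit it from $X_k$, $g_k$, $J_k$ and $\sigma_k$. Let $a=X(:,k)$ and $v=a+\operatorname{sign}(a_k)\sigma e_k$, where $\operatorname{sign}(0)=1$. Let $\bar v$ be $v$ with its entries outside $J$ set to zero. Algorithm EH premultiplies $[X,\ g]$ by a matrix $P$, with which we associate a nonnegative matrix $N$:

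$$P=I-2\frac{v\bar v^T}{\bar v^T\bar v},\qquad N=2\frac{|v|\,|\bar v|^T}{\bar v^T\bar v}. \tag{2.1}$$

Here $P^2=I$, $N^2=2N$, and $\bar v^T\bar v=2\sigma|v_k|\ge2\sigma^2$.

The EG method differs only for $k\le p$. It reflects the rows in $J$ and then uses the new row $k$ for a step of Gaussian elimination on the rows of $A$. Interleaving these operations does not change the computed quantities. Let $P_0$ and $N_0$ be the $(J,J)$ blocks of the matrices in (2.1), and let $\ell=-\operatorname{sign}(a_k)\,a(p+1\colon q)/\sigma$. For such a step we take

$$P=\begin{bmatrix}P_0&0\\-\ell e_k^TP_0&I\end{bmatrix},\qquad P^{-1}=\begin{bmatrix}P_0&0\\ \ell e_k^T&I\end{bmatrix},\qquad N=\begin{bmatrix}N_0&0\\|\ell|e_k^T(I+N_0)&0\end{bmatrix}.$$

Since $N_0^2=2N_0$, we have $N^2\le3N$. If $q=n$ and the last, scalar, step is omitted, we take $P=1$ and $N=0$ for it.

Set $K=I+N$. In every case the columns of $N$ outside $J$ vanish, $P(J,J)$ is orthogonal, and $N(J,J)$ is symmetric with 2-norm at most 2. Moreover,

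$$|P-I|\le N,\qquad|P^{-1}-I|\le N,\qquad K^2\le5K, \tag{2.2}$$

$$\|N(k,:)\|_2\le2,\qquad\|N(i,:)\|_2\le3|a_i|/\sigma\quad(i>k). \tag{2.3}$$

Let $[X',\ g']$ be the computed result of the step, with the subdiagonal entries of column $k$ set to zero. Deleting row $k$ and column $k$ gives $[X_{k+1},\ g_{k+1}]$. For $\varepsilon=c_0qu$, with $c_0$ a suitable absolute constant,

$$\bigl|[X',\ g']-P[X,\ g]\bigr|\le\varepsilon K\,\bigl|[X,\ g]\bigr|. \tag{2.4}$$

To see this, note that $\sigma$, $v_k$, $2/\bar v^T\bar v$ and $\ell$ are computed without cancellation, and so have relative errors $O(qu)$ (cf. [7, Lemma 19.1]). The other entries of $v$ are exact. An inner product $\bar v^Ty$ has error $O(qu)|\bar v|^T|y|$. Substitution in the update formulae gives (2.4). The bound also holds if the new diagonal entry is assigned directly from the computed $\sigma$, because $(K|a|)_k\ge\sigma$.

Column pivoting with computed norms gives

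$$\|X(J,j)\|_2\le(1+\varepsilon)\sigma,\qquad j\ge k. \tag{2.5}$$

Finally, the triangular system $Rx=h$ is solved by substitution. The computed solution satisfies $(R+\Delta R)\widehat x=h$ with $|\Delta R|\le\frac{nu}{1-nu}|R|\le\varepsilon|R|$ [7, Theorem 8.5].

We shall use an elementary invariance. If

$$T=\begin{bmatrix}T_{11}&0\\T_{21}&T_{22}\end{bmatrix},\qquad T_{11}\in\mathbb R^{p\times p}\text{ nonsingular},\quad T_{22}\text{ orthogonal}, \tag{2.6}$$

then $(TC,Tf)$ and $(C,f)$ have the same solutions, since their feasible sets agree and their objectives agree on that set. Each $P^{-1}$ above has this form relative to the active problem.

## 3. Perturbations of the right-hand side

No rounding errors or rank assumptions are involved in this section. Recall that $x$ solves $(C,f)$ if and only if

$$Bx=d,\qquad B^T\lambda+A^T(b-Ax)=0\quad\text{for some }\lambda\in\mathbb R^p. \tag{3.1}$$

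In this section $K$ is any $m\times m$ matrix satisfying

$$K=K^T,\qquad K\ge I,\qquad K^2\le\kappa K. \tag{3.2}$$

The spectral radius is monotone on nonnegative matrices, so $1\le\|K\|_2\le\kappa$. We write $\overline K=\operatorname{diag}(I_p,K)$ and $\langle U,V\rangle=\sum_{i,j}u_{ij}v_{ij}$.

The following inequality is the dual form of the statement that, to first order, a change in $b$ can be offset by an entrywise small change in $C$.

**Lemma 3.1.** *Let $K$ satisfy* (3.2)*, let $x$ and $\lambda$ satisfy* (3.1)*, and put $r=b-Ax$. For $\mu\in\mathbb R^p$ and $z\in\mathbb R^n$ define*

$$M=\begin{bmatrix}\lambda\\r\end{bmatrix}z^T-\begin{bmatrix}\mu\\Az\end{bmatrix}x^T,\qquad S=\bigl\langle\overline K|C|,|M|\bigr\rangle+|\lambda|^T|Bz|. \tag{3.3}$$

*Then $|Az|^TK|b|\le6\kappa S$.*

*Proof.* Put $h=Az$, $y=Ax$, $s=[\lambda^T,\ r^T]^T$ and $w=[\mu^T,\ h^T]^T$. Thus $C^Ts=0$ and $m_{ij}=s_iz_j-w_ix_j$. Choose $\varphi_i,\psi_j\in\{-1,1\}$ with $\varphi_is_iw_i\ge0$ and $\psi_jx_jz_j\ge0$. Since $C^Ts=0$,

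$$|r|^T|h|-|\lambda|^T|Bz|\le\sum_i\varphi_is_i(Cz)_i=\sum_{i,j}(\varphi_i-\psi_j)\,c_{ij}s_iz_j .$$

If $\varphi_i\ne\psi_j$, then $(s_iz_j)(w_ix_j)\le0$, and so $|s_iz_j|\le|m_{ij}|$. Therefore

$$|r|^T|h|\le2\langle|C|,|M|\rangle+|\lambda|^T|Bz|\le2S. \tag{3.4}$$

Next, $r_ih_l-h_iy_l=\sum_ja_{lj}m_{p+i,j}$, which gives

$$\sum_{i,l}k_{il}\,|r_ih_l-h_iy_l|\le S. \tag{3.5}$$

The terms with $i=l$, together with (3.4) and $k_{ii}\ge1$, show that $|h|^T|y|\le3S$.

Now use $b=r+y$, the symmetry of $K$, and the scalar inequality $|\alpha|+|\beta|\le|\alpha-\beta|+2|\alpha\beta|^{1/2}$. We obtain

$$\begin{aligned}|h|^TK|b|&\le\sum_{i,l}k_{il}\bigl(|r_ih_l|+|h_iy_l|\bigr)\\&\le S+2\sum_{i,l}k_{il}\,|r_ih_i|^{1/2}|h_ly_l|^{1/2}\\&\le S+2\|K\|_2\,(2S)^{1/2}(3S)^{1/2}\le6\kappa S.\qquad\square\end{aligned}$$

We pass to finite perturbations by continuation. This avoids any restriction involving a condition number.

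**Theorem 3.2.** *Let $K$ satisfy* (3.2) *and let $0<\theta\le1/(100\kappa^2)$. Suppose that $x$ solves* (1.1) *with $b$ replaced by $b+\Delta b$, where $|\Delta b|\le\theta K|b|$. Then $x$ solves $(C+\Delta C,f)$ for some $\Delta C$ whose blocks satisfy*

$$|\Delta B|\le7\kappa\theta\,|B|,\qquad|\Delta A|\le7\kappa\theta\,K|A|.$$

*Proof.* If $x=0$, write $\Delta b=Gb$ with $|G|\le\theta K$. By (3.1) we may take $\Delta B=0$ and $\Delta A=G^TA$. Assume from now on that $x\ne0$.

Let $\lambda_0$ be a Lagrange multiplier for the given perturbed problem, and let $e$ denote a vector of ones. Fix $\zeta>0$ and put

$$\delta=7\kappa\theta,\qquad W=\overline K(|C|+\zeta ee^T)>0,\qquad\Lambda(\tau)=(1+\|\lambda_0\|_\infty)\exp(\delta\tau).$$

Define $b(\tau)=b+(1-\tau)\Delta b$ and

$$\Psi(\widetilde C,\lambda,\tau)=\bigl(d-\widetilde Bx,\ \ \widetilde B^T\lambda+\widetilde A^T(b(\tau)-\widetilde Ax)\bigr).$$

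Call $\tau\in[0,1]$ *attainable* if there are $\widetilde C$ and $\lambda$ with

$$\Psi(\widetilde C,\lambda,\tau)=0,\qquad|\widetilde C-C|\le\tau\delta W,\qquad\|\lambda\|_\infty\le\Lambda(\tau). \tag{3.6}$$

The value 0 is attainable, and by compactness there is a largest attainable value $\tau$. Suppose that $\tau<1$. Take $\widetilde C$ and $\lambda$ as in (3.6), and put $r=b(\tau)-\widetilde Ax$ and $s=[\lambda^T,\ r^T]^T$. From $\overline KW\le\kappa W$ and $K|b|\le K|b(\tau)|+\kappa\theta K|b|$ we obtain

$$\overline K|\widetilde C|\le1.07\,W,\qquad|\Delta b|\le\frac{\theta}{0.99}K|b(\tau)|. \tag{3.7}$$

*Case 1: $r=0$.* By (3.7), $\Delta b=G\widetilde Ax$ for some $G$ with $|G|\le\theta K/0.99$. The matrix $\widetilde A-(1-\tau)G\widetilde A$ maps $x$ to $b$. Also, $|G\widetilde A|$ is bounded by the last $m$ rows of $\delta W$. Using this matrix, $\widetilde B$, and a zero multiplier shows that 1 is attainable, a contradiction.

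*Case 2: $r\ne0$.* The derivative of $\Psi$ with respect to $(\widetilde C,\lambda)$ is the linear map

$$L(E,\xi)=\bigl(-E_Bx,\ \ E^Ts-\widetilde A^TE_Ax+\widetilde B^T\xi\bigr),\qquad E=\begin{bmatrix}E_B\\E_A\end{bmatrix}.$$

Its inner product with $(\mu,z)$ is

$$\langle E,M\rangle+\xi^T\widetilde Bz, \tag{3.8}$$

where $M$ is given by (3.3) with $\widetilde A$ in place of $A$.

We claim that $L$ is surjective. Otherwise some $(\mu,z)\ne0$ has $M=0$ and $\widetilde Bz=0$. If $z=0$, then $\mu x^T=0$ and so $\mu=0$. Hence $z\neq0$. The equation $rz^T=(\widetilde Az)x^T$ then shows that $z$ is a multiple of $x$, and we may scale so that $z=x$. It follows that $r=\widetilde Ax$ and $\widetilde Bx=0$. But then $0=x^T\widetilde C^Ts=r^Tr$, which is false. This proves the claim.

Let $\delta'=6.5\kappa\theta<\delta$. Lemma 3.1, applied to the current data, and (3.7) give, for all $(\mu,z)$,

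$$z^T\widetilde A^T\Delta b\le\delta'\bigl(\langle W,|M|\rangle+\Lambda(\tau)\|\widetilde Bz\|_1\bigr).$$

The right-hand side is the maximum of (3.8) over the box

$$|E|\le\delta'W,\qquad\|\xi\|_\infty\le\delta'\Lambda(\tau).$$

Thus no hyperplane strictly separates $(0,\widetilde A^T\Delta b)$ from the compact convex image of this box under $L$. Some $(E,\xi)$ in the box therefore satisfies

$$L(E,\xi)=(0,\widetilde A^T\Delta b)=-\partial\Psi/\partial\tau .$$

Since $L$ is surjective, the implicit function theorem gives zeros of $\Psi$ of the form

$$\bigl(\widetilde C+tE+o(t),\ \lambda+t\xi+o(t),\ \tau+t\bigr),\qquad t\to0 .$$

Because $W>0$, $\Lambda(\tau)>0$ and $\delta'<\delta$, these satisfy (3.6) at $\tau+t$ for small $t>0$. This again contradicts the choice of $\tau$.

Hence 1 is attainable for every $\zeta>0$. The bound on $\lambda$ does not depend on $\zeta$, so we may let $\zeta\to0$ along a sequence for which $\widetilde C$ and $\lambda$ converge. The limit satisfies (3.1) for $(\widetilde C,f)$, and $|\widetilde C-C|\le\delta\overline K|C|$. $\square$

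The case $K=I$ has a consequence for componentwise backward errors in general.

**Corollary 3.3.** *If $x$ solves $(C+E,f+h)$ with $|E|\le\theta|C|$, $|h|\le\theta|f|$ and $0<\theta\le1/100$, then $x$ solves $(C+\Delta C,f)$ for some $\Delta C$ with $|\Delta C|\le10\theta|C|$.*

*Proof.* Rescale each constraint to restore $d$, and apply Theorem 3.2 with $K=I$ and $\kappa=1$. The relative change in each matrix entry is at most $(1+\theta)(1+7\theta)/(1-\theta)-1\le10\theta$. $\square$

## 4. Numerical stability

Let $\widehat c_{ij}^{(k)}$ denote the entries of the successive computed matrices, including the final one. The growth factor for row $i$ is

$$\alpha_i=\max_{j,k}|\widehat c_{ij}^{(k)}|\big/\omega_i .$$

For a zero row, $\alpha_i\omega_i$ is read as the numerator. Theorems 4.3 and 4.4 of [4] establish (1.2) with $\phi=\max_k\|g_k(J_k)\|_2/\sigma_k$, where $\beta_i$ is the analogous growth factor for row $i$ of $[\phi C,\ f]$.

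The factor $\phi$ arises when errors in the right-hand side are carried back through the earlier transformations. We instead transfer each such error to the active matrix at the step where it is committed.

**Lemma 4.1.** *Assume* (A1)–(A3)*. For $k=n,n-1,\dots,1$ there is a matrix $E_k$ such that $\widehat x(k\colon n)$ solves $(X_k+E_k,g_k)$ and*

$$E_k=P_k^{-1}E_k^++F_k,\qquad|F_k|\le c\varepsilon K_k\bigl(|X_k|+|E_k^+|\bigr). \tag{4.1}$$

*Here $P_k$ and $K_k$ are the matrices of section 2 for step $k$, $E_n^+=0$, and for $k<n$ the matrix $E_k^+$ is $E_{k+1}$ bordered by a zero first row and column.*

*Proof.* We use downward induction and omit the subscript $k$. Put $y=\widehat x(k\colon n)$.

By the error bound for substitution, $y$ satisfies the first equation of $X'y=g'$ exactly after a relative perturbation of at most $\varepsilon$ in each entry of the first row of $X'$. The remaining rows do not involve the first component of $y$. For $k<n$, after $E^+$ is added they form the problem solved by $\widehat x(k+1\colon n)$. For $k=n$ they contain no unknowns and no constraints. Whether or not the first row is a constraint, it follows from (2.4) that $y$ solves

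$$(PX+D+E^+,\ g'),\qquad|D|\le3\varepsilon K|X|.$$

Also by (2.4), $g'=(P+\Delta P)g$ with $|\Delta P|\le\varepsilon K$. Premultiplying by $P^{-1}$ and using (2.2), we find that $y$ solves $(Y,(I+H)g)$, where

$$Y=X+P^{-1}E^++P^{-1}D,\qquad|H|\le5\varepsilon K .$$

Put $U=K(|X|+|E^+|)$. Then $|P^{-1}D|\le15\varepsilon U$, $|Y|\le2U$ and $KU\le5U$. It remains to remove $H$ at the cost of a matrix perturbation bounded by $c\varepsilon U$.

If $k>p$, there are no constraints and $K$ is symmetric. Theorem 3.2 with $\kappa=5$ and $\theta=5\varepsilon$ gives a perturbation bounded by $175\varepsilon K|Y|\le c\varepsilon U$.

If $k\le p$, partition $H$ according to the constraint rows. The columns of $K$ outside $J$ are those of the identity, so $H_{12}=0$ and $|H_{22}|\le5\varepsilon I$. Factor

$$I+H=T\begin{bmatrix}I&0\\0&I+H_{22}\end{bmatrix},\qquad T=\begin{bmatrix}I+H_{11}&0\\H_{21}&I\end{bmatrix}.$$

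We have $|T-I|\le5\varepsilon K$, so the Neumann series and (2.2) give $|T^{-1}-I|\le6\varepsilon K$. By the invariance (2.6), $y$ solves $(T^{-1}Y,\operatorname{diag}(I,I+H_{22})g)$, and $|T^{-1}Y-Y|\le60\varepsilon U$. Theorem 3.2, with the identity in place of $K$, now removes $H_{22}$. The additional perturbation is bounded by $35\varepsilon|T^{-1}Y|\le c\varepsilon U$. $\square$

**Theorem 4.2.** *Let* (1.1) *be solved by Algorithm EH or the EG method, with or without row interchanges, and assume* (A1)–(A3)*. Then the computed $\widehat x$ is an exact solution of*

$$\min_{(B+\Delta B)x=d}\|b-(A+\Delta A)x\|_2,$$

*where $\Delta C=[\Delta B^T,\ \Delta A^T]^T$ satisfies*

$$|\Delta c_{ij}|\le j^2\,\widetilde\gamma_q\,\alpha_i\omega_i . \tag{4.2}$$

*The same perturbation satisfies $\|\Delta B(:,j)\|_2\le j\widetilde\gamma_q\|B(:,j)\|_2$ if $p>0$, and $\|\Delta A(:,j)\|_2\le j\widetilde\gamma_q\|A(:,j)\|_2$ if $p=0$. Columns are numbered in pivot order.*

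*Proof.* Take $\Delta C=E_1$ from Lemma 4.1 and fix $j$. For $k\le j$ put

$$\rho_k=\|E_k(J_k,j)\|_2,\qquad\rho_k^+=\|E_k^+(J_k,j)\|_2,\qquad\chi_k=\|X_k(J_k,j)\|_2 .$$

On the rows $J_k$, the matrix $P_k^{-1}$ acts orthogonally and $K_k$ acts with norm at most 3. Hence (4.1) gives

$$\rho_k\le(1+c\varepsilon)\rho_k^++c\varepsilon\chi_k .$$

If $k=j$ or $k=p$, then $\rho_k^+=0$. Otherwise $\rho_k^+=\rho_{k+1}$, and $\chi_{k+1}\le(1+3\varepsilon)\chi_k$ by (2.4). Since $(1+c\varepsilon)^n\le2$ by (A3), we conclude that

$$\max(\rho_k,\rho_k^+)\le c(j-k+1)\varepsilon\chi_k . \tag{4.3}$$

The case $k=1$ proves the column bounds.

Define $\nu_{kk}=\sigma_k$, and $\nu_{ik}=\|X_k(i,:)\|_\infty$ for $i>k$. By (2.3) and (2.5), for $i\ge k$,

$$|X_k(i,j)|\le2\nu_{ik},\qquad\|N_k(i,:)\|_2\,\chi_k\le4\nu_{ik}.$$

Take the $(i,j)$ entry of (4.1). Using (2.2), the Cauchy–Schwarz inequality and (4.3), we obtain

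$$\begin{aligned}|E_k(i,j)|&\le(1+c\varepsilon)|E_k^+(i,j)|+c\varepsilon|X_k(i,j)|+c\|N_k(i,:)\|_2(\rho_k^++\varepsilon\chi_k)\\&\le(1+c\varepsilon)|E_k^+(i,j)|+c(j-k+1)\varepsilon\,\nu_{ik}.\end{aligned}$$

The entry $E_k^+(i,j)$ vanishes when $k=\min(i,j)$, and equals $E_{k+1}(i,j)$ for smaller $k$. Therefore

$$|\Delta c_{ij}|\le c\varepsilon\sum_{k=1}^{\min(i,j)}(j-k+1)\,\nu_{ik}. \tag{4.4}$$

For $i>k$ we have $\nu_{ik}\le\alpha_i\omega_i$ by definition. The computed $k$th diagonal entry of the triangular factor has modulus at least $(1-3\varepsilon)\sigma_k$, so $\nu_{kk}\le2\alpha_k\omega_k$. Thus (4.4) implies (4.2). $\square$

The bound (4.2) depends only on the reduction of $C$. If that reduction has small growth, then the computed solution has a small row-wise backward error for every $b$ and $d$. This accounts for the observation in [4, section 5] that a large $\phi$ did no harm.

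## 5. The growth factor

The bound (1.3) comes from allowing a Householder multiplier of modulus $\sqrt2$ at every step. Successive steps cannot all realize this growth. To show this, we lift a combination of active columns at one step to a combination at the preceding step that the transformation leaves fixed. The coefficients can roughly double at each lift, while the 2-norm of the combination over the reflected rows increases by at most a factor $\sqrt2$.

**Theorem 5.1.** *Assume* (A1)–(A3)*. For Algorithm EH or the EG method with row sorting or row pivoting, the computed growth factors satisfy*

$$\max_i\alpha_i\le3\sqrt{q-n+1}\;2^{n-1}. \tag{5.1}$$

*In exact arithmetic, for any $q\ge n>p$, the supremum of $\max_i\alpha_i$ over all problems of these dimensions is at least $\sqrt{q-n+1}\;2^{n-1}$.*

*Proof.* For a vector $x$ indexed by $k\colon n$ define

$$\|x\|_{(k)}=\|x\|_1+\frac74\,\frac{\|X_k(J_k,:)x\|_2}{\sigma_k}.$$

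We prove by induction that, with $G_k=(2+70\varepsilon)^{k-1}$,

$$|X_k(i,:)x|\le G_k\,\omega_i\,\|x\|_{(k)}\qquad\text{for all }x\text{ and all }i\ge k. \tag{5.2}$$

By (2.5), $\|e_j\|_{(k)}\le2.8$, so (5.2) implies

$$\|X_k(i,:)\|_\infty\le2.8\,G_k\omega_i . \tag{5.3}$$

The case $k=1$ of (5.2) is immediate. Suppose that it holds for some $k<n$, and consider first a step of the form (2.1), in the notation of section 2.

Given $x'$ indexed by $k+1\colon n$, choose $\xi$ so that $x=[\xi,\ x'^T]^T$ satisfies $\bar v^TXx=0$. This is possible because $\bar v^Ta=\sigma|v_k|\ne0$. Then $y=Xx$ satisfies $Py=y$. Put

$$t=\|y(J\setminus\{k\})\|_2/\sigma .$$

Since $\bar v^Ty=0$ and $|v_k|\ge\sigma\ge\|v(J\setminus\{k\})\|_2$, we have

$$|y_k|\le t\sigma,\qquad\|y(J)\|_2\le\sqrt2\,t\sigma .$$

Row $k$ of $PX$ has first entry $\pm\sigma$, and by (2.5) its other entries have modulus at most $(1+\varepsilon)\sigma$. The equation $(PXx)_k=y_k$ therefore gives $|\xi|\le(1+\varepsilon)\|x'\|_1+t$. As $1+\frac74\sqrt2<\frac72$, it follows that

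$$\|x\|_{(k)}\le(2+\varepsilon)\|x'\|_1+\tfrac72t . \tag{5.4}$$

Let $D=X'-PX$. From (2.3)–(2.5) and (5.3),

$$\|D(J,j)\|_2\le4\varepsilon\sigma,\qquad|d_{ij}|\le5\varepsilon\|X(i,:)\|_\infty\le14\varepsilon G_k\omega_i\quad(i>k). \tag{5.5}$$

Moreover, $X_{k+1}x'$ consists of the entries of $y+Dx$ of index greater than $k$. If $k=p$, then $t=0$. Otherwise $J_{k+1}=J\setminus\{k\}$ and $\sigma_{k+1}\le(1+5\varepsilon)\sigma$. In both cases

$$t\le(1+5\varepsilon)\frac{\|X_{k+1}(J_{k+1},:)x'\|_2}{\sigma_{k+1}}+4\varepsilon\|x\|_1 .$$

Substitution in (5.4) yields $(1-14\varepsilon)\|x\|_{(k)}\le2(1+5\varepsilon)\|x'\|_{(k+1)}$. Hence, for $i>k$,

$$|X_{k+1}(i,:)x'|\le|y_i|+|D(i,:)x|\le(1+14\varepsilon)G_k\omega_i\|x\|_{(k)}\le G_{k+1}\omega_i\|x'\|_{(k+1)} .$$

For a step $k\le p$ of the EG method, the same argument applies to the rows of $B$. For a row of $A$, the elimination formula and (2.3)–(2.5) give

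$$\|X_{k+1}(i,:)\|_\infty\le(2+6\varepsilon)\|X_k(i,:)\|_\infty .$$

This proves (5.2) for those rows for all $k\le p+1$, after which the two methods take the same form of step. The induction is complete.

By (A3) and (5.3), $\|X_k(i,:)\|_\infty\le2.9\cdot2^{k-1}\omega_i$. With row sorting, $\omega_i\le\omega_k$ for $i\in J_k$. With row pivoting, $|X_k(i,k)|\le|X_k(k,k)|$ for $i\in J_k$. In either case

$$\nu_{ik}\le2.9\cdot2^{k-1}\omega_i\quad(i>k),\qquad\nu_{kk}=\sigma_k\le2.9\sqrt{q-k+1}\;2^{k-1}\omega_k . \tag{5.6}$$

The entries of the finished row $k$ have modulus at most $(1+5\varepsilon)\sigma_k$. Since $\sqrt{q-k+1}\,2^{k-1}$ increases with $k$ for $k\le n$, we obtain (5.1).

For the lower bound we use a graded triangular matrix of the type introduced by Kahan [8]. Fix $0<\vartheta<1$. For $k<n$ let row $k$ of $C$ be

$$\zeta^k[\,0,\dots,0,\ 1,\ -\vartheta,\dots,-\vartheta\,],$$

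with the 1 in position $k$. Let rows $n\colon q$ all equal $\zeta^n[1,\dots,1]$.

As $\zeta\to0$, row $k$ dominates the active matrix at step $k<n$. No interchanges are needed, and rows $k+1\colon n-1$ are unchanged by the step. The remaining entries of rows $n\colon q$ are multiplied by $1+\vartheta+o(1)$. The last diagonal entry therefore has modulus

$$\sqrt{q-n+1}\,\bigl((1+\vartheta)^{n-1}+o(1)\bigr)\zeta^n,$$

while $\omega_n=\zeta^n$. Let $\zeta\to0$ and then $\vartheta\to1$. $\square$

The bound (5.1) is smaller than (1.3) for every $n\ge7$, and the ratio of the two decays exponentially with $n$. In particular, (1.3) can be nearly attained only for small $n$.

Combining the growth estimate with (4.4) also eliminates the factor $j^2$.

**Theorem 5.2.** *Assume* (A1)–(A3)*. If Algorithm EH or the EG method is used with row sorting or row pivoting, then $\widehat x$ solves $(C+\Delta C,f)$, where, with the columns numbered in pivot order,*

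$$|\Delta c_{ij}|\le2^j\sqrt q\;\widetilde\gamma_q\,\max_s|c_{is}|.$$

*Proof.* Insert (5.6) in (4.4) and use $\sum_{k=1}^j(j-k+1)2^{k-1}\le2^{j+1}$. $\square$

## 6. An example

Large growth does not by itself imply a large backward error, so the sharpness of Theorem 5.2 needs a separate argument. Define $\eta(\widehat x)$ to be the infimum of

$$\max_i\frac{\|[\Delta C,\ \Delta f](i,:)\|_\infty}{\|[C,\ f](i,:)\|_\infty} \tag{6.1}$$

over all perturbations for which $\widehat x$ solves $(C+\Delta C,f+\Delta f)$. Allowing $f$ to be perturbed makes a lower bound stronger. Under its assumptions, Theorem 5.2 gives $\eta(\widehat x)\le cq^{3/2}2^nu$.

**Theorem 6.1.** *Consider binary floating point arithmetic in which each operation is rounded to nearest, without underflow or overflow. Let $n\ge5$ and $n2^nu\le1$. There is a problem* (1.1) *with $p=n-1$, $m=1$, floating point data and nonsingular $C$ for which both methods, with row sorting or row pivoting, give*

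$$\eta(\widehat x)\ge2^{n-6}u .$$

*Proof.* Let $\zeta$ be the power of 2 in $(1/(2n),1/n]$. Put $\vartheta=1-\zeta\ge7/8$ and $\delta=2^{n-5}u$. Define $V\in\mathbb R^{(n-1)\times n}$ by

$$v_{kk}=1,\qquad v_{kj}=-\vartheta\quad(k<j\le n-1),\qquad v_{n-1,n}=-\vartheta,$$

with all other entries zero. Take

$$B=\operatorname{diag}(\zeta,\dots,\zeta^{n-1})V,\qquad d=Be_n,\qquad A=[1,\dots,1,0],\qquad b=\delta .$$

All these entries are floating point numbers, and the rows of $B$ are already sorted.

*The computed solution.* At step $k\le n-1$, column $k$ has norm $\zeta^k$ over the rows $J_k$, and this norm is computed exactly. Every later column has squared norm at most

$$\zeta^{2k}\Bigl(\vartheta^2+\frac{\zeta^2}{1-\zeta^2}\Bigr)\le\zeta^{2k}(1-\zeta).$$

The relative gap between the norms exceeds $1/(4n)$. Their relative rounding errors are at most $(n+1)u/(1-(n+1)u)<1/(5n)$. Hence no column interchange occurs, and row pivoting also makes no interchange.

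The Householder scalars are powers of 2. Thus the step negates row $k$ of $[B,\ d]$ exactly and leaves the other constraint rows unchanged. Let $\pi_k$ be the current entry of the last row in column $k$. In either method, the step adds $\mathrm{fl}(\vartheta\pi_k)$, with rounding, to each entry of the last row whose column has $-\vartheta\zeta^k$ in row $k$. Consequently

$$\pi_1=1,\qquad\pi_{k+1}=\mathrm{fl}\bigl(\pi_k+\mathrm{fl}(\vartheta\pi_k)\bigr)\quad(k\le n-2).$$

The last two entries of $[A,\ b]$ change only at step $n-1$. They become $\pi$ and $\mathrm{fl}(\delta+\pi)$, where

$$\pi=\mathrm{fl}(\vartheta\pi_{n-1})\ge\vartheta(2-\zeta)^{n-2}(1-u)^{2n}\ge\tfrac78\cdot2^{n-3}\cdot\tfrac{15}{16}>2^{n-4}.$$

Half the distance from $\pi$ to the next larger floating point number is at least $2^{n-4}u>\delta$. Hence $\mathrm{fl}(\delta+\pi)=\pi$. The right-hand side of the computed triangular system equals its last column, and substitution gives $\widehat x=e_n$ exactly.

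*The backward error.* Let $\overline C=[V^T,\ A^T]^T$, which is $C$ with its rows scaled to unit $\infty$-norm. Suppose that $\overline Cx=h$, and put $S_k=\sum_{j=k}^{n-1}x_j$. The equations read

$$S_1=h_n,\qquad S_k-(1+\vartheta)S_{k+1}=h_k\quad(k\le n-2),\qquad S_{n-1}-\vartheta x_n=h_{n-1}.$$

By induction $|S_k|\le\|h\|_\infty/\vartheta$, and so $\|x\|_\infty\le3\|h\|_\infty$. Thus $\overline C$ is nonsingular and $\|\overline C^{-1}\|_\infty\le3$.

Suppose that $\widehat x$ solves a perturbed problem for which (6.1) is less than $\delta/2$. The corresponding perturbation of $\overline C$ has $\infty$-norm less than $n\delta/2\le1/64$, so $C+\Delta C$ is nonsingular. The perturbed problem then has minimum residual zero. Since $\widehat x=e_n$, its last equation gives $\Delta c_{nn}=\delta+\Delta f_n$. This is impossible, because both perturbations have modulus less than $\delta/2$. Hence $\eta(\widehat x)\ge\delta/2=2^{n-6}u$. $\square$

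The example is well conditioned after row scaling, since $\kappa_\infty(\overline C)\le3n$. In IEEE double precision it applies for $5\le n\le47$.

## 7. Concluding remarks

For Algorithm EH and the EG method, small element growth in the matrix is enough for row-wise backward stability under (A1)–(A3). The right-hand side need not be perturbed and does not enter the bound. The same is true of the unconstrained solver based on Householder QR factorization with column pivoting, for which a single perturbation of $A$ satisfies the row-wise and column-wise bounds together.

With row sorting or row pivoting and $p<n$, the worst-case growth in exact arithmetic is determined to within a factor 3. For $q=n$, in the range where Theorems 5.2 and 6.1 both apply, the worst-case row-wise backward error lies between $2^{n-6}u$ and $cn^{3/2}2^nu$. The exponential rate is therefore settled for these methods. We have not determined the polynomial factor, and we have not tried to optimize the absolute constants.

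## References

[1] J. L. Barlow and S. L. Handy, *The direct solution of weighted and equality constrained least-squares problems*, SIAM J. Sci. Stat. Comput., 9 (1988), pp. 704–716.

[2] Å. Björck and G. H. Golub, *Iterative refinement of linear least squares solutions by Householder transformation*, BIT, 7 (1967), pp. 322–337.

[3] A. J. Cox and N. J. Higham, *Stability of Householder QR factorization for weighted least squares problems*, in Numerical Analysis 1997, Pitman Res. Notes Math. Ser. 380, Addison Wesley Longman, Harlow, UK, 1998, pp. 57–73.

[4] A. J. Cox and N. J. Higham, *Row-wise backward stable elimination methods for the equality constrained least squares problem*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 313–326.

[5] M. Gu, *Backward perturbation bounds for linear least squares problems*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 363–372.

[6] M. Gulliksson, *Backward error analysis for the constrained and weighted linear least squares problem when using the weighted QR factorization*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 675–687.

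[7] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, PA, 2002.

[8] W. Kahan, *Numerical linear algebra*, Canad. Math. Bull., 9 (1966), pp. 757–801.

[9] M. J. D. Powell and J. K. Reid, *On applying Householder transformations to linear least squares problems*, in Proceedings of the IFIP Congress 1968, North-Holland, Amsterdam, 1969, pp. 122–126.

[10] J. K. Reid, *Implicit scaling of linear least squares problems*, BIT, 40 (2000), pp. 146–157.
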